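\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{The limits of side payments in stable marriage procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable marriage procedure pairs $n$ men with $n$ women so that no two people would leave their partners for each other. Every such procedure can be manipulated, and Pini, Rossi, Venable and Walsh asked how side payments could prevent this. We study the question for agents who value partners between $0$ and $1$ and maximize expected value plus money. The matching must be stable for the reported lists, but the payments are unrestricted.

We prove that, in the worst case, the benefit of payments vanishes as $n$ grows. Whatever the payments, every deterministic procedure lets some agent gain $1-O(1/\log n)$ by lying, and every randomized procedure lets some agent gain $1/2-O(1/\log n)$. For a suitable prior with independent types, a gain of $1/2-O(\log\log n/\log n)$ remains even when agents know only the prior. The constants are optimal, since a fair coin between the two Gale-Shapley algorithms achieves $1/2$ with no payments. On the other hand, simple payments bring the gain under any procedure down to $1-1/n$. This saving has the best possible order for deterministic procedures which always return the male or the female optimal matching.
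\end{abstract}

\section{Introduction}

In the stable marriage problem, each of $n$ men and $n$ women ranks all the members of the other gender. We look for a matching in which no man and woman both prefer each other to their own partners. Gale and Shapley \cite{gs} showed that such a matching always exists and is easy to find. However, the rankings have to be obtained from the agents, and Roth \cite{roth82} showed that every procedure which returns a stable matching sometimes rewards an agent for lying.

Pini, Rossi, Venable and Walsh \cite{prvw,prvw11} examined computational complexity as a way around this result. They designed stable marriage procedures, including gender neutral ones, which are NP-hard to manipulate. They also noted that worst case hardness may be a weak protection, and they ended their paper \cite{prvw} by asking how side payments could be used to prevent manipulation.

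There are good reasons to hope that payments would help. In voting, they make the rule which maximizes total utility strategy-proof \cite{groves}. In stable marriage, the designer sees all the reports, so can work out which partners an agent might be trying to reach by lying and charge extra for them. The designer can also choose the stable matching with these charges in mind.

We show that this hope fails in the worst case. We assume that utilities for partners lie in $[0,1]$, that agents maximize expected utility plus money, and that the matching must be stable for the reported lists. We call the largest gain available from a lie the \emph{incentive}. Without payments, any procedure has incentive at most $1$, and a fair coin between the male and female optimal matchings has incentive at most $1/2$.

Our first contribution is to show that payments always do something. Once the other agents' lists are fixed, an agent's partners can be ordered so that every successful manipulation of every procedure moves forward in this order. Charging along the order gives any procedure an incentive of at most $1-1/n$. If only $k$ of the women may lie, a suitable deterministic procedure with payments achieves $1-1/(2k+2)$, however large the market is. Hence an argument like Roth's, which varies the lists of a fixed number of agents, cannot give a lower bound close to $1$.

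Our second contribution concerns procedures which always return the male or the female optimal matching, as do those proved NP-hard to manipulate in \cite{prvw}. With the best payments, every deterministic procedure of this kind has incentive $1-\Theta(1/n)$.

Our third and main contribution is a lower bound for all procedures and all payments. The incentive is at least $1-O(1/\log n)$ for deterministic procedures, and at least $1/2-O(1/\log n)$ for randomized ones. The proof arranges many potential manipulators in a knockout tournament. Thus the fair coin, which is gender neutral and uses no money, is asymptotically optimal even among procedures which may pay or fine any amount.

Finally, we show that the manipulator does not need to know the other agents' preferences. There is a prior with independent types under which every procedure, with any payments, leaves some agent an expected gain of $1/2-O(\log\log n/\log n)$. This bound and the two previous ones also hold when utilities are just the rescaled ranks of the partners.

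\section{Background}

All preference lists are strict and complete. A \emph{matching} $\mu$ marries everybody, and $\mu(x)$ is the partner of $x$. A man and a woman \emph{block} $\mu$ if each prefers the other to their partner in $\mu$. The matching is \emph{stable} if no pair blocks it. Every statement we make about one gender also holds with the genders exchanged.

\subsection{The Gale-Shapley algorithm}

In the men-proposing Gale-Shapley algorithm, a free man proposes to the best woman who has not yet rejected him. Each woman holds the best proposal she has received and rejects the others. We let proposals be made one at a time, in some fixed order of priority. We use three classical facts.
\begin{itemize}
\item The algorithm returns the \emph{male optimal} matching, which gives each man his best, and each woman her worst, partner over all stable matchings \cite{gs,gi}.
\item Given two stable matchings, assigning each man the better of his two partners yields a stable matching, in which each woman has the worse of her two partners \cite{gi}.
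\item No man can obtain a better partner in the male optimal matching by mis-reporting his list \cite{df,roth82}.
\end{itemize}
We also need the following variant of the usual proof of male optimality.

\begin{lemma}\label{lem:run}
Fix the lists of everybody except a woman $w$, and let $\mu$ be stable for some list of $w$. Run the men-proposing algorithm, but let $w$ reject any man at any time. The first time, if any, that a man is rejected by his partner in $\mu$, the woman who rejects him is $w$.
\end{lemma}

\begin{proof}
Suppose instead that it is a woman $x\ne w$, who rejects $\mu(x)$ in favour of a man $m$. Then $m$ has proposed to $x$ without having been rejected by $\mu(m)$, so he prefers $x$ to $\mu(m)$. Thus $m$ and $x$ block $\mu$.
\end{proof}

\subsection{Side payments and incentives}

The \emph{type} of an agent consists of a list and a utility in $[0,1]$ for each possible partner. Utilities do not increase as we go down the list. A \emph{profile} gives a type to each agent.

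A \emph{stable marriage procedure} maps each reported profile to a probability distribution over the matchings which are stable for the reported lists. It is \emph{deterministic} if this distribution is always concentrated on one matching. A \emph{payment rule} maps each reported profile to a real number for each agent, which is the expected amount that the agent receives. The agent's \emph{payoff} is the expected true utility of the partner plus this amount.

Payments may be positive or negative, need not balance, and need not leave agents willing to take part. Both the procedure and the payments may depend on the reported utilities. These freedoms only strengthen our lower bounds. Note, however, that payments play no part in the definition of stability.

The \emph{incentive} of a procedure with a payment rule is the supremum, over all profiles, agents and reports, of the increase in the agent's payoff from making that report while the others tell the truth. As in \cite{prvw}, this manipulator knows the whole profile.

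A \emph{prior} draws the types of the agents independently, each from its own distribution with finite support. The \emph{Bayesian incentive} under a prior is the largest expected gain which an agent with a type in the support obtains by reporting a type in the support. The expectation is over the other agents' types, which are reported truthfully. The procedure and the payments may be tailored to the prior. The Bayesian incentive is never larger than the incentive, and both are non-negative.

The \emph{fair coin} procedure returns the male optimal and the female optimal matching with probability $1/2$ each. Swapping the men with the women does not change this distribution, so the procedure is gender neutral. A lie cannot help an agent when the coin favours that agent's gender. Hence the incentive without payments is at most $1/2$.

\section{What side payments can do}

We first show that successful manipulations all go in one direction, whichever procedure is used.

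\begin{lemma}\label{lem:order}
Fix the lists of everybody except a woman $w$. In $O(n^2)$ time we can number the men $1,\dots,n$ so that the following holds. If $\mu$ is stable when $w$ reports a list $L$, $\mu'$ is stable when she reports a list $L'$, and $L$ ranks $\mu'(w)$ above $\mu(w)$, then $\mu'(w)$ has a larger number than $\mu(w)$.
\end{lemma}

\begin{proof}
Run the men-proposing algorithm, with $w$ rejecting everybody, until no proposal is possible. Number the men in the order in which they propose to $w$, putting last those who never do.

At most $n-1$ men are held at the end, so some man is rejected by every woman, including his partner in $\mu$. By Lemma~\ref{lem:run}, $w$ rejects $\mu(w)$ at some point, and no man is rejected by his partner in $\mu$ before then. Let $m=\mu'(w)$. Since $\mu$ is stable for $L$, the man $m$ prefers $\mu(m)$ to $w$. He can therefore propose to $w$ only after $\mu(m)$ has rejected him, which is after $\mu(w)$ has proposed to $w$.
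\end{proof}

\begin{theorem}\label{thm:upper}
Every stable marriage procedure has a payment rule with which its incentive is at most $1-1/n$. The fair coin procedure has a payment rule with which its incentive is at most $1/2-1/(2n)$.
\end{theorem}

\begin{proof}
Charge each agent $i/n$ when his or her partner has number $i$ in Lemma~\ref{lem:order}. The numbering does not depend on the agent's own report. Compare any outcome of telling the truth with any outcome of a lie. If the lie gives a better partner, it adds at most $1$ to the utility and at least $1/n$ to the charge. Otherwise it adds nothing to the utility and saves at most $(n-1)/n$. Either way, the gain is at most $1-1/n$.

For the fair coin, charge an agent only when the coin favours the other gender. On this side of the coin the gain is at most $1-1/n$, and on the other side it is at most $0$.
\end{proof}

\begin{example}
Take the following profile from \cite{prvw}. Men $m_1$ and $m_3$ have the list $w_1>w_2>w_3$, and $m_2$ has $w_2>w_1>w_3$. Women $w_2$ and $w_3$ have $m_1>m_2>m_3$, and $w_1$ has $m_2>m_1>m_3$. The male optimal matching gives $m_1$ to $w_1$, but she obtains $m_2$ by reporting $m_2>m_3>m_1$. This can be worth $1$ to her. If $w_1$ rejects everybody and the free man of least index always moves, she hears from $m_1$, $m_2$ and $m_3$ in this order. She is thus charged $1/3$ for $m_1$ and $2/3$ for $m_2$, and her lie is now worth at most $2/3$.
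\end{example}

When few women may lie, we can save much more by choosing a matching between the two extremes. Call an agent \emph{content} if his or her partner has utility at least $1/2$. The partners who make an agent content form an initial segment of the agent's list.

\begin{lemma}\label{lem:content}
Suppose that a woman $w$ is not content in the male optimal matching of a profile $P$. Let $\mu$ be stable after she changes her report, and suppose that she is content in $\mu$ according to her type in $P$. Then $P$ has a stable matching $\nu$ in which $w$ is content, and which every man likes at least as much as $\mu$.
\end{lemma}

\begin{proof}
Run the men-proposing algorithm on $P$. No man who would make $w$ content proposes to her. Now let $w$ reject her partner, and continue the algorithm with $w$ accepting only a man who makes her content. Until she does so, there is exactly one free man and all the other women are engaged.

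She never rejects $\mu(w)$. By Lemma~\ref{lem:run}, no man is rejected by his partner in $\mu$, and in particular no man exhausts his list. The run therefore ends with $w$ accepting somebody, in a matching $\nu$ which every man likes at least as much as $\mu$. Each woman, including $w$, prefers her final partner to all the men she has rejected. Hence $\nu$ is stable for $P$.
\end{proof}

\begin{theorem}\label{thm:few}
For any set $S$ of $k$ women, there is a deterministic stable marriage procedure with a payment rule such that no man, and no woman in $S$, can gain more than $1-1/(2k+2)$ by lying.
\end{theorem}

\begin{proof}
Let $A(P)$ be the set of women in $S$ who are content in the female optimal matching of $P$, or equivalently in some stable matching of $P$. The stable matchings in which all of $A(P)$ are content are closed under giving each man the better of two partners. One of them is thus best for all men, and we return this matching $f(P)$. We pay $|A(P)|/(2k+2)$ to every man, and nothing to the women.

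If a lie makes a woman in $S$ content, then she belongs to $A(P)$ by Lemma~\ref{lem:content}, so she was content already. Her gain from any lie is thus at most $1/2$.

Now let a man change the profile from $P$ to $P'$. Suppose first that, by his true type, he is content in $f(P')$ but not in $f(P)$. Then he is not content in the female optimal matching of $P$. By Lemma~\ref{lem:content} with the genders exchanged, $P$ has a stable matching $\nu$ in which he is content, and which every woman likes at least as much as $f(P')$. All of $A(P')$ are content in $\nu$, so $A(P')\subseteq A(P)$. If these sets were equal, he would like $f(P)$ at least as much as $\nu$, which is false. His payment therefore falls by at least $1/(2k+2)$, while his utility rises by at most $1$.

In every other case, his utility rises by at most $1/2$ and his payment by at most $k/(2k+2)$. The total is again at most $1-1/(2k+2)$.
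\end{proof}

\section{A market with players and switches}\label{sec:market}

All our lower bounds use one construction. The idea is to give an agent a long sequence of types, each of which would gain by pretending to be the next. To deter these lies, the payment must fall at every step. But then the last type gains a great deal of money by pretending to be the first. The difficulty is that the procedure can break the sequence by giving the agent a good partner. We therefore put agents of opposite genders in conflict, so that they cannot both be satisfied.

Fix $K\ge1$. The market has $N$ female and $N$ male \emph{players}, and a set $V$ of \emph{switches}. Each player $a$ is assigned a sequence $v_1(a),\dots,v_K(a)$ of distinct switches, and has $K+1$ possible types, called $0,\dots,K$. Every other agent has one fixed type, with arbitrary utilities. Dots at the end of a list stand for the remaining agents in a fixed order.

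A female player $a$ comes with her own men $a_0,\dots,a_K$, her own women $y_1,\dots,y_K$, and a further man $d$ whom we call her \emph{decoy}. Each switch contains a woman $r$, and we write $r_i$ for this woman in $v_i(a)$. When $a$ has type $t$, the lists are:
\begin{itemize}
\item $a:\ a_K>\dots>a_t>d>a_{t-1}>\dots>a_0>\dots$
\item $d:\ a>\dots$
\item $a_0:\ a>r_1>y_1>\dots$
\item $a_i:\ y_i>a>r_{i+1}>y_{i+1}>\dots$ \quad for $0<i<K$
\item $a_K:\ y_K>a>\dots$
\item $y_i:\ a_{i-1}>a_i>\dots$ \quad for $1\le i\le K$.
\end{itemize}
Type $t$ has utility $1$ for $a_{t+1},\dots,a_K$ and utility $0$ for everybody else. In particular, type $K$ cares only about money. We call $a_{i-1}$ a \emph{guest} of the switch $v_i(a)$.

A switch consists of two women $r,s$ and two men $p,q$. Their lists are as follows, with the guests in any fixed order:
\begin{itemize}
\item $r:\ q>(\text{the male guests of the switch})>p>\dots$
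\item $q:\ s>(\text{the female guests of the switch})>r>\dots$
\item $p:\ r>s>\dots$
\item $s:\ p>q>\dots$
\end{itemize}
A male player is built like a female one, with the genders exchanged and with the man $q$ of each switch in place of the woman $r$. Male players supply the female guests.

So far we have used
\begin{equation}\label{eq:size}
h=N(2K+3)+2|V|
\end{equation}
agents of each gender. For any $n\ge h$, we add $n-h$ \emph{padding} couples whose members rank each other first. These couples are married in every stable matching, wherever they appear in the other lists, so we can ignore them.

We say that a player $a$ \emph{claims} the switch $v_i(a)$ if the type of $a$ is at least $i$. The player is \emph{obstructed} if some player of the other gender claims one of $v_1(a),\dots,v_K(a)$. This depends only on the other players' types. In a given matching, $a$ \emph{passes} $v_i(a)$ if $a$ is married to some $a_j$ with $j\ge i$. A player of type $t<K$ \emph{loses} if he or she does not pass $v_{t+1}(a)$, that is, gets utility $0$.

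\begin{lemma}\label{lem:market}
For any types of the players, every stable matching has the following properties.
\begin{enumerate}
\item[(i)] A player $a$ of type $t$ who is not obstructed is married to some $a_j$ with $j\ge t$.
\item[(ii)] If a switch is passed by players of both genders, then it is claimed by players of both genders.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the fact that, if $x$ is the first choice of $z$, then $x$ is married to $z$ or to somebody better.

Consider a female player $a$ of type $t$. By this fact, $a$ is married to one of $a_K,\dots,a_t,d$, and each $a_i$ and each $y_i$ is married to somebody displayed in his or her list. Let $j$ be the least index below $K$ such that $a_j$ is not married to $y_{j+1}$, and let $j=K$ if there is none. Then $y_i$ is married to $a_{i-1}$ for $i\le j$. By induction on $i$, she is married to $a_i$ for $i>j$. This leaves two cases for $a_j$.
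\begin{itemize}
\item He is married to $a$. Then $j\ge t$.
\item We have $j<K$ and he is married to $r_{j+1}$. Then $a$ is married to $d$. Since $a_j$ prefers $a$ to $r_{j+1}$, stability requires that $a$ prefer $d$ to $a_j$. Thus $t\ge j+1$, and $a$ claims $v_{j+1}(a)$.
\end{itemize}
In particular, if the woman $r$ of a switch marries a guest, then a female player claims this switch. Likewise, if $q$ marries a guest, then a male player claims it.

Now consider a switch. Each of its four members is the first choice of the last agent displayed in his or her list, and so has a displayed partner. If $r$ marries a guest, then $p$ marries $s$, and so $q$ marries a guest. If $q$ marries a guest, then $s$ marries $p$, and so $r$ marries a guest. Hence neither $r$ nor $q$ marries a guest unless both genders claim the switch. For a player who is not obstructed, this excludes the second case above and proves (i).

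For (ii), take a switch $v$ which is not claimed by both genders. Suppose a female player $a$ passes $v=v_i(a)$. Then the guest $a_{i-1}$ is married to $y_i$ and prefers $r$. So $r$ must prefer her partner to this guest, and as her partner is not a guest, it is $q$. In the same way, if a male player passes $v$, then $q$ is married to $s$. These cannot both happen.
\end{proof}

The next lemma turns losses into incentives. It adds up incentive constraints around a cycle of types so that the payments cancel, as in Rochet's cyclic monotonicity condition \cite{rochet}.

\begin{lemma}\label{lem:cycle}
Fix a procedure, a payment rule, a player $a$, and a distribution of the other players' types, possibly concentrated on one point. Let $\beta$ be the probability that $a$ is obstructed, and let $\lambda_t$ be the probability that $a$ loses when truthfully reporting $t$. Suppose that no type of $a$ gains more than $\varepsilon\ge0$ in expectation by reporting one of $0,\dots,K$. Then, for every $T\subseteq\{0,\dots,K-1\}$,
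\[
(|T|+1)\,\varepsilon\ \ge\ \sum_{t\in T}(\lambda_t-\beta).
\]
\end{lemma}

\begin{proof}
We may assume that $T$ is not empty. Let $t_1<\dots<t_g$ be its elements, let $t_{g+1}=K$, and let $\pi_t$ be the expected payment to $a$ after reporting $t$. For $i\le g$, the truthful payoff of type $t_i$ is $1-\lambda_{t_i}+\pi_{t_i}$. By Lemma~\ref{lem:market}(i), reporting $t_{i+1}$ gives this type utility $1$ unless $a$ is obstructed. Hence
\[
\varepsilon\ \ge\ \lambda_{t_i}-\beta+\pi_{t_{i+1}}-\pi_{t_i}\qquad(1\le i\le g).
\]
Type $K$ has utility $0$ for every partner and can report $t_1$, so $\varepsilon\ge\pi_{t_1}-\pi_{t_{g+1}}$. Adding these $g+1$ inequalities gives the result.
\end{proof}

In particular, suppose that the procedure is deterministic. If $a$ is not obstructed by some fixed types of the others, and $L$ of the types of $a$ lose against them, then the incentive is at least $L/(L+1)$.

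\section{What side payments cannot do}

\subsection{Choosing between the male and female optimal matchings}

Call a procedure \emph{extreme} if it only ever returns the male optimal or the female optimal matching. This class contains the Gale-Shapley algorithm, the fair coin, and the two procedures proved NP-hard to manipulate in \cite{prvw}. It is also closed under adding a pre-round which may swap the genders, as proposed there. For this class, two players are enough to show that the saving in Theorem~\ref{thm:upper} has the right order.

\begin{theorem}\label{thm:extreme}
Let $n\ge5$. With any payment rule, every deterministic extreme procedure has incentive at least $1-4/(n-2)$. Moreover, there is a prior under which every extreme procedure, with any payment rule, has Bayesian incentive at least $1/2-2/(n-2)$.
\end{theorem}

\begin{proof}
Let $K=\lfloor(n-3)/2\rfloor$, so that $K+1\ge(n-2)/2$. Take one female player $a$ and one male player $b$, and remove the switches from the market and from all lists. This needs $2K+3\le n$ agents of each gender. Only the first case in the proof of Lemma~\ref{lem:market} can now occur. Thus $a$, with type $t$, always marries some $a_j$ with $j\ge t$, and similarly for $b$. Losing still means getting utility $0$, and Lemma~\ref{lem:cycle} holds with $\beta=0$.

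Marry $a$ to $a_t$, marry $a_i$ to $y_{i+1}$ for $i<t$, and marry $a_i$ to $y_i$ for $i>t$. Do the same for $b$, and marry the two decoys to each other. Everybody except the decoys has a displayed partner, so a blocking pair would lie among the agents of one player, say $a$. The women $y_1,\dots,y_t$ have their first choices. The women $a,y_{t+1},\dots,y_K$ prefer only men who have their first choices, except that $y_{t+1}$ prefers $a_t$, who prefers $a$ to her. So the matching is stable, and $a_t$ is the worst stable partner of $a$. It follows that $a$ gets utility $0$ in the male optimal matching. Likewise, $b$ gets utility $0$ in the female optimal matching.

Let the two types be independent and uniform. One of the players, say $a$, then gets utility $0$ with probability at least $1/2$. Type $K$ contributes $1/(K+1)$ to this probability, so $\sum_{t<K}\lambda_t\ge(K-1)/2$. By Lemma~\ref{lem:cycle}, the Bayesian incentive is at least
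\[
\frac{K-1}{2(K+1)}=\frac12-\frac1{K+1}.
\]
If the procedure is deterministic, there is a type of $b$ against which $L\ge(K-1)/2$ types of $a$ lose. The incentive is then at least $L/(L+1)\ge1-2/(K+1)$.
\end{proof}

\subsection{Arbitrary procedures: a knockout tournament}

A general procedure escapes the previous example by satisfying both players, and Theorem~\ref{thm:few} shows that we need many players to stop it. We would like a player to meet a different opponent at each of many switches. Since the procedure may side with either of them, each of these opponents must in turn have many opponents. At the same time, the player whose type we vary must never be obstructed. A knockout tournament meets all these requirements.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $n\ge(K+4)2^K$. With any payment rule, every stable marriage procedure has incentive at least $1/2-1/(K+3)$, and every deterministic one has incentive at least $1-4/(K+5)$. For the largest such $K$, these bounds are $1/2-O(1/\log n)$ and $1-O(1/\log n)$.
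\end{theorem}

\begin{proof}
Place the players at the leaves of a complete binary tree of height $K$, with one woman and one man in each pair of sibling leaves. The switches are the internal vertices, and $v_i(a)$ is the ancestor of $a$ at height $i$. By \eqref{eq:size}, we have $h=2^{K-1}(2K+3)+2(2^K-1)\le(K+4)2^K$.

A \emph{tournament} $\omega$ selects one child of every internal vertex. The \emph{winner} of a vertex is the leaf reached from it by following the selections. The winner of the root is the \emph{champion}. Give each player, as a type, the number of switches which he or she wins. The switches won by $a$ are an initial part of $v_1(a),\dots,v_K(a)$, so each switch is claimed by its winner and by nobody else. In particular, the champion is not obstructed.

Let $a$ be the champion of $\omega$, and let $1\le i\le K$. Define $P(\omega,i)$ to be the profile in which $a$ has type $i-1$ and all the other players keep their types. Let $\lambda(\omega,i)$ be the probability that $a$ loses at this profile. The \emph{opponent} in round $i$ is the winner $b$ of the child of $v_i(a)$ which is not selected. This player has type $i-1$, and $v_i(b)=v_i(a)$. Call round $i$ \emph{mixed} if $a$ and $b$ have different genders.

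Let $\omega^i$ be obtained from $\omega$ by reversing the selection at $v_i(a)$. This changes the winners of $v_i(a),\dots,v_K(a)$ from $a$ to $b$, and changes no other winner. So in $\omega^i$ the champion is $b$, the opponent in round $i$ is $a$, and all the remaining players have the same types as before. Therefore
\[
(\omega^i)^i=\omega\qquad\text{and}\qquad P(\omega^i,i)=P(\omega,i).
\]
Nobody claims $v_i(a)$ in this profile. If the round is mixed, Lemma~\ref{lem:market}(ii) shows that $a$ and $b$ do not both pass this switch, and so
\begin{equation}\label{eq:pair}
\lambda(\omega,i)+\lambda(\omega^i,i)\ge1.
\end{equation}

Now choose $\omega$ uniformly at random. Let $D(\omega)$ be the number of mixed rounds, and let $\Lambda(\omega)$ be the sum of $\lambda(\omega,i)$ over these rounds. Round $1$ is always mixed. In any later round the genders of the two contestants are independent and uniform. Thus $\E[D]=(K+1)/2$. Pairing $\omega$ with $\omega^i$ for each $i$ and using \eqref{eq:pair}, we obtain
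\[
\E[\Lambda]\ \ge\ \E[D]/2\ =\ (K+1)/4.
\]

Let $\varepsilon$ be the incentive. For each $\omega$, apply Lemma~\ref{lem:cycle} to the champion, with the other types fixed, $\beta=0$, and $T=\{i-1:\text{round $i$ is mixed}\}$. This gives $(D(\omega)+1)\varepsilon\ge\Lambda(\omega)$. Taking expectations,
\[
\varepsilon\ \ge\ \frac{(K+1)/4}{(K+3)/2}\ =\ \frac12-\frac1{K+3}.
\]
If the procedure is deterministic, each $\lambda(\omega,i)$ is $0$ or $1$. For some $\omega$, the champion then has $L\ge(K+1)/4$ losing types, and $\varepsilon\ge L/(L+1)\ge1-4/(K+5)$.
\end{proof}

The computational barrier of \cite{prvw} gives no protection on these profiles. The lies used in the proof are among $K+1$ explicit reports, whose lists differ only in the position of the decoy. An agent who can evaluate the procedure and the payments can try them all.

\subsection{Manipulators who do not know the profile}

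In a tournament the types are strongly dependent, since each switch has exactly one claimant. We now make them independent. Higher types will be much rarer, and later switches will be shared by many more players. A typical switch is then wanted by many women and by about as many men, but claimed by nobody. Whichever gender the procedure favours there, it disappoints about half of these players.

\begin{theorem}\label{thm:bayes}
Let $K\ge4$ and $n\ge K^{4K}$. There is a prior, with independent types, under which every stable marriage procedure with any payment rule has Bayesian incentive at least $1/2-5/(2K+2)$. For the largest such $K$, this bound is $1/2-O(\log\log n/\log n)$.
\end{theorem}

\begin{proof}
Let $c=K^4$ and $N=K^2c^{K-1}$. For each $i=1,\dots,K$, partition the players into groups of $K^2c^{i-1}$ women and $K^2c^{i-1}$ men. Each group has its own switch, which is $v_i(a)$ for every member $a$. There are $\sum_{i=1}^K c^{K-i}\le N$ switches, so $h\le N(2K+5)\le K^{4K}$. Draw the players' types independently, with
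\[
\Pr[\text{type}\ge t]=c^{-t}\qquad(0\le t\le K).
\]
The probability that a given switch is claimed by some player of a given gender is at most $K^2c^{i-1}\cdot c^{-i}=1/K^2$. So each player is obstructed with probability at most $1/K$.

Let $\lambda_t(a)$ be the probability that $a$ loses, given that $a$ has type $t$. Consider a group of the $i$th partition, with switch $v$. Let $X$ and $Y$ be the numbers of its women and of its men who have type $i-1$. These are independent binomial variables with the same mean $\theta=K^2(1-1/c)\ge K^2/2$, and each has variance at most $\theta$. Hence
\[
\E[\min(X,Y)]\ =\ \theta-\tfrac12\E|X-Y|\ \ge\ \theta-\tfrac12\sqrt{2\theta}.
\]
Let $Z$ be the number of these $X+Y$ players who lose, and let $I$ be the indicator of the event that some man claims $v$. If $I=0$, then by Lemma~\ref{lem:market}(ii) either all the $X$ women or all the $Y$ men lose. So in every case $Z\ge\min(X,Y)-XI$. Since $X$ and $I$ are independent,
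\[
\E[Z]\ \ge\ \theta-\tfrac12\sqrt{2\theta}-\theta/K^2.
\]
On the other hand, $\E[Z]$ equals $2\theta$ times the average of $\lambda_{i-1}(a)$ over the group. This average is therefore at least
\[
\frac12-\frac1{\sqrt{8\theta}}-\frac1{2K^2}\ \ge\ \frac12-\frac1K.
\]
This holds for every group of every partition. Averaging over all the players and summing over $i$, we find a player $a$ with $\sum_{t<K}\lambda_t(a)\ge K/2-1$.

By independence, the distribution of the other types does not depend on the type of $a$. Moreover, all the $K+1$ types of $a$ are in the support. We can thus apply Lemma~\ref{lem:cycle} with $T=\{0,\dots,K-1\}$, $\beta\le1/K$, and $\varepsilon$ equal to the Bayesian incentive. It gives $(K+1)\varepsilon\ge K/2-2$, which is the stated bound.
\end{proof}

\subsection{Utilities given by ranks}

So far the designer has had to learn the agents' utilities as well as their lists. The score-based procedures in \cite{prvw} instead measure satisfaction by rank. Say that an agent has \emph{rank utilities} if the $j$th partner in the list has utility $(n-j)/(n-1)$. A type is then just a list, and utilities have no ties. This restriction does not help the designer.

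\begin{theorem}\label{thm:rank}
Suppose that all agents have rank utilities and report only their lists. With any payment rule, every deterministic procedure has incentive at least $1-O(1/\log n)$, and every procedure has incentive at least $1/2-O(1/\log n)$. There is also a prior under which every procedure, with any payment rule, has Bayesian incentive at least $1/2-O(\log\log n/\log n)$.
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:main}, take the largest $K$ with $K(K+4)2^K\le n$. In Theorem~\ref{thm:bayes}, take the largest $K$ with $K^{4K}\le n$. In both cases $h/n=O(1/K)$.

In the list of a player $a$ of type $t$, put all the padding agents of the other gender immediately before $a_t$. This does not affect the stable matchings. The rank utility of each of $a_{t+1},\dots,a_K$ is now at least $1-h/n$, and that of every other non-padding partner is at most $h/n$. So, in every stable matching, a player's rank utility is within $h/n$ of the utility used in Section~\ref{sec:market}. Every gain considered in Lemma~\ref{lem:cycle} changes by at most $2h/n$. The lemma and both proofs therefore hold with $\varepsilon+2h/n$ in place of $\varepsilon$.
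\end{proof}

\section{Related work}

The question studied here comes from \cite{prvw}, and the closest earlier impossibility results are due to Roth. In \cite{roth82} he showed that no stable procedure is strategy-proof, and in \cite{roth89} he extended the impossibility to agents with incomplete information. Ehlers and Mass\'o \cite{em} showed that, when agents may declare partners unacceptable, truth-telling is an ordinal Bayesian equilibrium exactly when every profile in the support of the prior has a unique stable matching. None of these results allows payments. Without payments, Roth's argument with suitable utilities already gives the constants $1$ and $1/2$. Our point is that they survive arbitrary payments, and we know of no earlier bound of this kind.

There is a separate literature in which transfers are part of the match, and stability is defined with respect to them. Yenmez \cite{yenmez} studies incentive compatibility in that setting. We instead keep the stability notion of Gale and Shapley, and use money only to influence the reports. Cr\'emer and McLean \cite{cm} showed that, if types are correlated and beliefs satisfy a suitable condition, bets on the other agents' reports can make truth-telling a Bayesian equilibrium. This is why independent types are the natural setting for Theorem~\ref{thm:bayes}.

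Several of our tools are borrowed. The cycle argument is Rochet's \cite{rochet}. The decoys imitate, within complete lists, the truncation strategies of Gale and Sotomayor \cite{gsot}. Inserting extra entries in the lists to make one change of partners depend on another goes back to Irving and Leather \cite{il}. Continuing the Gale-Shapley algorithm after a woman rejects her partner, as in Lemma~\ref{lem:content}, is due to McVitie and Wilson \cite{mw}. Knuth, Motwani and Pittel \cite{kmp} used a woman who keeps rejecting proposals to list her stable partners, and Teo, Sethuraman and Tan \cite{tst} explored her possible proposers to find an optimal manipulation. Lemma~\ref{lem:order} uses such a run to set prices. The payments in Theorem~\ref{thm:few} are in the spirit of Groves \cite{groves}.

Filos-Ratsikas and Kalantzis \cite{fk} recently proved that the fair coin is optimal among ordinal randomized stable procedures for a different objective, the distortion of social welfare.

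\section{Conclusions}

We have studied how far side payments can reduce the gain from manipulating a stable marriage procedure, when utilities lie in $[0,1]$ and the matching must be stable for the reported lists. Payments can always keep the gain below $1$ by a margin of $1/n$. However, as $n$ grows, the best worst case gain tends to $1$ for deterministic procedures and to $1/2$ for randomized ones, and these are the values obtained with no payments at all. The limit $1/2$ also applies, in the worst case over priors with independent types, to manipulators who know only the prior. It is attained by the fair coin, so among randomized procedures gender neutrality costs nothing asymptotically.

Some questions remain open. We have determined the order of the best saving only for extreme procedures. For general procedures it lies between $\Omega(1/n)$ and $O(1/\log n)$, and Theorem~\ref{thm:few} shows that the matchings between the two extremes can matter. Our lower bounds also use specially constructed preferences, and payments may do much better on the preferences found in applications. Finally, a designer could pay agents only if they stay with their assigned partners, so that money also supports stability. Our bounds do not cover such schemes, and it would be interesting to know the least subsidy with which they can be made strategy-proof.

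\end{document}
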